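# Nonparametric Density Estimation with Two Observations per Stratum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a population density from a stratified sample in which the number of strata and their population shares, sample sizes, means and variances are unrestricted. The standardized stratum densities may all differ, but they obey a common smoothness bound of known order $s$ and a common polynomial tail bound. For every such configuration we find, up to a constant factor, the minimax integrated mean squared error of an analyst who knows all the stratum means and variances. We then show that two labelled observations per stratum suffice to attain this error, up to a constant, without knowing any of them. One observation per stratum does not suffice. For $s=2$, it limits the rate to $n^{-4/7}$ at best on a class of populations where two observations give $n^{-4/5}$.

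For budgets averaging at least eight observations per stratum, we also find the order of the minimax error over all sequential sampling schemes. It is attained by oversampling strata with *small* variance, and a pilot of two observations per stratum is enough to implement this allocation.

Keywords: *nonparametric density estimation, stratified sampling, minimax risk, adaptive estimation, optimal allocation*

JEL Classification: C14, C83

## 1 Introduction

Household and business surveys often divide the population into many strata and draw only a few units from each. The strata may differ greatly in location, spread and sampling rate. An amount of smoothing that suits a dispersed stratum will then erase a concentrated one, while no single stratum supplies enough data to estimate its own density.

Kernel estimators for survey data have been studied by Bellhouse and Stafford (1999), Buskirk and Lohr (2005) and Samawi et al. (2017), and series estimators by Ye, Liang and Ahmad (2017). Our starting point is Breunig (2005). He regards stratum-specific smoothing as infeasible when strata are small, and derives a single window width from the stratum means and variances. His calculations show that a single width is costly when the variances differ. He also proves that proportional allocation is best for his estimator, whatever the stratum densities.

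This leaves three questions. How accurately can the population density be estimated if the stratum means and variances are known? How much is lost when they are unknown and cannot be consistently estimated? And how should the sample be allocated if the estimator is unrestricted? We answer all three up to constant factors. We assume that each stratum density is smooth of a known order $s$ on the scale of its own standard deviation and has polynomially decaying tails.

Proposition 1 gives the minimax error for every design and every list of means and variances. It also shows that one estimator, which uses none of the means and variances, attains this error whenever each stratum contributes two labelled observations. The constants do not depend on the number of strata or on the ranges of the weights and variances. The obvious plug-in approach is unsuitable here, since the reciprocal of a standard deviation computed from two observations has infinite mean. Proposition 2 shows that a power of $n$ is lost if each stratum contributes one observation, or if strata are small and their labels are withheld. Proposition 3 finds an optimal allocation, which depends on the variances in the direction opposite to that of Neyman (1934).

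The closest results we know concern other problems. For the common mean of normal observations with different unknown variances, Chierichetti et al. (2014) show that ignorance of the variances can cost a power of $n$; see also Han, Shetty and Shkrob (2026). Compton and Valiant (2023) show that two coordinates per observation recover the known-variance error, up to logarithms and the contribution of the most precise observation. They use one coordinate to screen the other, so that a dispersed observation passes the screen only with squared probability. Our estimator rests on the same idea. Here the locations and shapes also vary across strata, the target is a function, and no logarithm is lost. For testing an average of discrete distributions, Garg et al. (2023) find a similar contrast between one draw per source, two draws, and two draws without labels. We use wavelets as in Donoho et al. (1996), but we select the observations that enter each coefficient instead of thresholding the coefficient.

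Section 2 sets out the model and the estimator and proves the upper and lower bounds. It then treats proportional sampling and optimal allocation. Section 3 concludes.

## 2 Nonparametric Density Estimation: Many Small Strata

The population density is
$$f=\sum_{i=1}^M\theta_i g_i ,$$
where the shares $\theta_i>0$ are known and sum to one. We draw $n_i\ge1$ observations from $g_i$, all draws being independent. Write
$$g_i(y)=\sigma_i^{-1}\gamma_i\big((y-\mu_i)/\sigma_i\big),$$
where the *shape* $\gamma_i$ is a density with mean zero and variance one. Fix $s>0$. We assume that every shape satisfies, for all $x$:

**(A1)** $\gamma_i(x)\le L(1+|x|)^{-s-2}$.

**(A2)** For each $0<u\le1$ there is a polynomial $p$ of degree at most $\lfloor s\rfloor$ with $|\gamma_i-p|\le Lu^s(1+|x|)^{-s-2}$ on $[x-u,x+u]$.

Condition (A2) is a weighted Hölder–Zygmund condition. For $s=2$ it holds, with a suitable $L$, if $\gamma_i''$ is bounded by a constant times $(1+|x|)^{-4}$. We take $L$ large enough that the standard normal density satisfies both conditions with $L/2$.

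The *risk* of $\hat f$ is $E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $s$, $L$ and the wavelet fixed below, unless we say otherwise. We put $\alpha=2s/(2s+1)$.

Let $\varphi_i$ be the $N(\mu_i,\sigma_i^2)$ density. For a set $S$ of strata define
$$V(S)=\sum_{i\in S}\frac{\theta_i^2}{n_i},\qquad B(S)=\Big\|\sum_{i\in S}\theta_i\sigma_i^{-s}\varphi_i\Big\|^2 .$$
These play the roles of the variance and squared bias constants in Breunig's formula. The quantity that governs the problem is
$$R=\int_0^\infty F(h)\,\frac{dh}{h},\qquad F(h)=\min_S\Big\{\frac{V(S)}{h}+h^{2s}B(S^c)\Big\}. \tag{1}$$
At each width $h$, the strata in $S$ are resolved and contribute variance, while the others contribute bias. Since $F(h')\asymp F(h)$ for $h\le h'\le2h$,
$$\sum_{j\in\mathbb Z}F(2^ju)\asymp R\quad\text{uniformly in }u>0. \tag{2}$$

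To define the estimator, take a compactly supported orthonormal wavelet with $\lfloor s\rfloor+1$ continuous derivatives and vanishing moments of orders $0,\dots,\max(2,\lfloor s\rfloor)$ (Daubechies, 1992). After a dilation we obtain a function $\psi$ supported in $[-1,1]$ and an integer $A\ge1$ such that
$$\psi_\lambda(y)=h^{-1/2}\psi\big((y-x)/h\big),\qquad \lambda=(h,x),\quad h\in2^{\mathbb Z},\quad x\in(h/A)\mathbb Z,$$
is an orthonormal basis of $L^2(\mathbb R)$. Put $J_\lambda=[x,x+h/A)$.

Suppose that all $n_i\ge2$. Divide the sample from stratum $i$ into $\lfloor n_i/2\rfloor$ pairs, in the order drawn. Give each such pair $t=(Y_t,Y_t')$ the weight $w_t=\theta_i/\lfloor n_i/2\rfloor$, and colour it red or blue by an independent fair coin. For $\lambda=(h,x)$ let
$$D_t=\max\big(h,\ |Y_t-x|,\ |Y_t'-x|\big).$$
Pair $t$ is *retained at* $\lambda$ if
$$\sum_{u\text{ of the other colour}}\Big(\frac h{D_u}\Big)^{2s+1}\min\Big(1,\frac{w_uD_u^s}{w_tD_t^s}\Big)^2\ \ge\ 1, \tag{3}$$
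where the sum runs over pairs from all strata. The estimator is
$$\hat f=\sum_\lambda\hat\beta_\lambda\psi_\lambda,\qquad \hat\beta_\lambda=\sum_{t\text{ retained at }\lambda}w_t\,\psi_\lambda(Y_t). \tag{4}$$
Thus $Y_t$ contributes fine detail near $x$ only if its partner $Y_t'$ is also near $x$. The pairs of the other colour determine how near it must be. The series converges in $L^2$ almost surely, by the bound below.

**Proposition 1:** *For all $M$ and all $(\theta_i,n_i,\mu_i,\sigma_i)_{i\le M}$ the following hold.*

*(i) The minimax risk over shapes satisfying (A1) and (A2), among estimators that may use all the $\mu_i$ and $\sigma_i$, lies between $cR$ and $CR$.*

*(ii) If all $n_i\ge2$, the estimator (4) has risk at most $CR$ for all such shapes. It uses neither the $\mu_i$, nor the $\sigma_i$, nor $L$.*

The next two subsections contain the proof. Let $Q_i$ be the half-open dyadic interval that contains $\mu_i$ and has length $\sigma_i/2<|Q_i|\le\sigma_i$. We call it the *cell* of stratum $i$. Also put $G_\sigma(y)=\sigma^{-1}(1+|y|/\sigma)^{-2}$.

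### 2.1 The upper bound

For a nonzero finite measure $\nu$ on $(0,\infty)$ with finite second moment, let
$$K(\nu)=\sup\Big\{\int\kappa\,\xi(\kappa)\,d\nu(\kappa):\ 0\le\xi\le1,\ \int\xi^2d\nu\le1\Big\}. \tag{5}$$
This is a modulus of continuity of the kind used by Donoho and Liu (1991). The first lemma below is a form of a standard interpolation estimate (Holmstedt, 1970). The second uses the duality argument of Fefferman and Stein (1971).

**Lemma 1:** *With $K=K(\nu)$, we have $\int\min(\kappa,\kappa^2/K)\,d\nu\le K$. In particular, $\int_{\kappa>K}\kappa\,d\nu\le K$ and $\int_{\kappa\le K}\kappa^2d\nu\le K^2$.*

**Proof:** Let $\xi=\min(1,\kappa/K)$ and $v^2=\int\xi^2d\nu$. Since $\kappa\ge K\xi$, and $\xi/\max(1,v)$ is admissible in (5),
$$Kv^2\le\int\kappa\xi\,d\nu\le K\max(1,v).$$
Hence $v\le1$ and $\int\kappa\xi\,d\nu\le K$. ◇

**Lemma 2:** *Let $a_i\ge0$ and $u\ge1$, and let $E_i\subset Q_i$ have measure at least $|Q_i|/2$. Then*
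$$\Big\|\sum_ia_iG_{u\sigma_i}(\cdot-\mu_i)\Big\|\le C\Big\|\sum_ia_i\sigma_i^{-1}1_{E_i}\Big\|\asymp\Big\|\sum_ia_i\varphi_i\Big\| .$$

**Proof:** Let $\chi\ge0$ have norm one, and let $\mathcal M\chi$ be its Hardy–Littlewood maximal function, so that $\|\mathcal M\chi\|\le C$. For $y\in E_i$ we have $G_{u\sigma_i}(\cdot-\mu_i)\le4G_{u\sigma_i}(\cdot-y)$. The kernel is symmetric and decreasing away from zero, so $\int G_{u\sigma_i}(\cdot-\mu_i)\chi\le C\mathcal M\chi(y)$. Average over $E_i$, sum with weights $a_i$ and apply the Cauchy–Schwarz inequality. Taking the supremum over $\chi$ gives the inequality. The equivalence follows from it, because $c\sigma_i^{-1}1_{E_i}\le\varphi_i\le CG_{\sigma_i}(\cdot-\mu_i)$. ◇

**Proof of the upper bounds in Proposition 1:** Fix $\lambda=(h,x)$ and put
$$\iota_t=(h/D_t)^{2s+1},\qquad \kappa_t=w_tD_t^s\,h^{-s-1/2}.$$
Then $\iota_t\le1$ and
$$\iota_t\kappa_t=w_th^{s+1/2}D_t^{-s-1},\qquad \iota_t\kappa_t^2=w_t^2/D_t. \tag{6}$$
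Define finite measures $\nu\le\bar\nu$ by
$$\nu(\cdot)=\sum_tE\big[\iota_t1\{\kappa_t\in\cdot\}\big],\qquad \bar\nu(\cdot)=\sum_tE\big[\iota_t\big(1+D_t\psi_\lambda^2(Y_t)\big)1\{\kappa_t\in\cdot\}\big],$$
and let $K=K_\lambda=K(\bar\nu)$. With $\beta_\lambda=\int f\psi_\lambda$, we will show that
$$E(\hat\beta_\lambda-\beta_\lambda)^2\le CK_\lambda^2\qquad\text{and}\qquad\sum_\lambda K_\lambda^2\le CR. \tag{7}$$
Part (ii) then follows from Parseval's identity.

Let
$$T(\tau)=\sum_{u\text{ red}}\iota_u\min(1,\kappa_u/\tau)^2,\qquad \Phi(\tau)=\int\min(1,\kappa/\tau)^2d\nu=2\,ET(\tau),$$
where $\min(1,\kappa/0)=1$. Both functions are continuous and nonincreasing, and tend to zero. Let $\hat\tau=\sup\{\tau>0:T(\tau)\ge1\}$, with $\sup\emptyset=0$. By (3), a blue pair is retained exactly when $\kappa_t\le\hat\tau$. With $\beta_t=E\psi_\lambda(Y_t)$, put
$$Z=\sum_{t\text{ blue}}w_t\big(\psi_\lambda(Y_t)1\{\kappa_t\le\hat\tau\}-\beta_t\big).$$
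The error $\hat\beta_\lambda-\beta_\lambda$ is the sum of $Z$ and its red counterpart, so it suffices to bound $EZ^2$. Let $\mathcal F$ be generated by the colours and the red pairs. Given $\mathcal F$, the terms of $Z$ are independent.

*Step 1: variance.* By (6), $\operatorname{Var}(Z\mid\mathcal F)\le\int_{\kappa\le\hat\tau}\kappa^2d\bar\nu$. Markov's inequality gives $\Pr(\hat\tau\ge\kappa)\le\min(1,\Phi(\kappa))$. For $\kappa>K$, Lemma 1 gives
$$\kappa^2\Phi(\kappa)=\int\min(\kappa^2,v^2)\,d\nu(v)\le\kappa\int\min(v,v^2/K)\,d\bar\nu(v)\le\kappa K .$$
Using Lemma 1 again,
$$E\operatorname{Var}(Z\mid\mathcal F)\le\int\min(\kappa^2,\kappa K)\,d\bar\nu\le K^2 .$$

*Step 2: bias.* Let $t$ come from stratum $i$, and put $\Delta=|x-\mu_i|$ and $\ell=\max(h,\sigma_i,\Delta)$. We claim that
$$|\beta_t|\le Ch^{s+1/2}\ell^{-s-1}. \tag{8}$$
If $\ell\le2h$, use $|\psi_\lambda|\le Ch^{-1/2}$. If $h\le\sigma_i$, use (A2), the vanishing moments and $\int|\psi_\lambda|\le Ch^{1/2}$. In the remaining case $\ell=\Delta>2h>2\sigma_i$, and (A1) gives $g_i\le C\sigma_i^{s+1}\ell^{-s-2}\le Ch^s\ell^{-s-1}$ on the support of $\psi_\lambda$.

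When $\psi_\lambda(Y_t)\neq0$, the variable $\kappa_t$ equals
$$\kappa_t'=w_t\max(h,|Y_t'-x|)^sh^{-s-1/2},$$
which is independent of $Y_t$. Therefore $|E(Z\mid\mathcal F)|$ is at most $\sum_tw_t|\beta_t|\Pr(\kappa'_t>\tau)$, evaluated at $\tau=\hat\tau$.

By (A1), $E\kappa_t'\le Cw_t\ell^sh^{-s-1/2}$. With (8) and Markov's inequality this gives
$$w_t|\beta_t|\Pr(\kappa_t'>\tau)\le C\min\Big(\frac{w_th^{s+1/2}}{\ell^{s+1}},\frac{w_t^2}{\ell\tau}\Big)\le C\,E\min\Big(\iota_t\kappa_t,\frac{\iota_t\kappa_t^2}{\tau}\Big).$$
The last step holds because both expressions in (6) decrease in $D_t$, and $\Pr(D_t\le3\ell)\ge9/16$ by Chebyshev's inequality. Sum over $t$, split the resulting integral at $K$, and apply Lemma 1 and the Cauchy–Schwarz inequality:
$$|E(Z\mid\mathcal F)|\le C\int\kappa\min(1,\kappa/\hat\tau)\,d\nu\le CK\big(1+\Phi(\hat\tau)^{1/2}\big).$$

For $0<v<\Phi(0)$, choose $\tau_v>0$ with $\Phi(\tau_v)=v$. If $\Phi(\hat\tau)>v$, then $\hat\tau<\tau_v$ and so $T(\tau_v)<1$. Now $T(\tau_v)$ is a sum of independent variables in $[0,1]$ with total mean $v/2$. Hence
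$$\Pr(\Phi(\hat\tau)>v)\le e\,Ee^{-T(\tau_v)}\le e^{1-v/4}.$$
Thus $E\Phi(\hat\tau)\le4e$. This proves the first part of (7).

*Step 3: the probability of a misleading pair.* For $k\in\mathbb Z$ and a pair $t$ from stratum $i$, put $d=2^k\sigma_i$, $\sigma_{ik}=\max(\sigma_i,d)$, $e_k=\min(1,2^k)$ and
$$\pi_{ik}=E\big[\big(1+D_t\psi_\lambda^2(Y_t)\big)1\{d/2<D_t\le d\}\big].$$
This vanishes if $d<h$. We claim that otherwise
$$\pi_{ik}/d\le Ce_kG_{\sigma_{ik}}(x-\mu_i). \tag{9}$$

Let $k<0$. On $[x-d,x+d]$ the densities of $Y_t$ and $Y'_t$ are at most $C\sigma_i^{-1}(1+\Delta/\sigma_i)^{-2}$. Both observations must fall in this interval, so $\pi_{ik}\le C(d/\sigma_i)^2(1+\Delta/\sigma_i)^{-2}$, which is (9).

Let $k\ge0$. Chebyshev's inequality gives $\Pr(D_t\le d)\le C(1+\Delta/d)^{-2}$. The term containing $\psi_\lambda^2$ obeys the same bound in each of three cases.

- If $d<8h$, then $D_t\psi_\lambda^2\le C$ on the event in question.
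- If $d\ge8h$ and $\Delta>d/4$, then $g_i\le C\sigma_i/\Delta^2$ on the support of $\psi_\lambda$. The term is at most $Cd^2/\Delta^2$.
- If $d\ge8h$ and $\Delta\le d/4$, a nonzero contribution requires $|Y_t'-\mu_i|>d/4$. The term is at most $d(L/\sigma_i)(16\sigma_i^2/d^2)\le C$.

*Step 4: summation.* For each $h$ and $k$, let $S=S(h,k)$ be a set of strata, to be chosen shortly. Decompose $\bar\nu$ according to $k$ and according to whether $i\in S$. In (5), use $\xi\le1$ on the parts with $i\notin S$ and the Cauchy–Schwarz inequality on the parts with $i\in S$. Within stratum $i$ we have $\sum w_t=\theta_i$ and $\sum w_t^2\le3\theta_i^2/n_i$. By (6) and (9), $K_\lambda\le C\sum_kK_{\lambda k}$, where
$$K_{\lambda k}=e_k2^{-ks}h^{s+1/2}\sum_{i\notin S}\theta_i\sigma_i^{-s}G_{\sigma_{ik}}(x-\mu_i)+\Big(e_k\sum_{i\in S}\frac{\theta_i^2}{n_i}G_{\sigma_{ik}}(x-\mu_i)\Big)^{1/2}$$
and both sums are restricted to $\sigma_{ik}\ge h$.

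Under this restriction each kernel changes by a factor of at most four over $J_\lambda$. Sums over $x$ are therefore bounded by $C/h$ times the corresponding integrals. Lemma 2 gives
$$\sum_xK_{\lambda k}^2\le C\Big\{e_k^2\,4^{-ks}h^{2s}B(S^c)+\frac{e_kV(S)}h\Big\}.$$
Define $u_k$ by $u_k^{2s+1}=4^{ks}/e_k$, and let $S$ attain the minimum in $F(h/u_k)$. The expression in braces is then $(e_k/u_k)F(h/u_k)$. By (2), $\sum_\lambda K_{\lambda k}^2\le C(e_k/u_k)R$. Finally,
$$\frac{e_k}{u_k}=\begin{cases}2^{-2ks/(2s+1)},&k\ge0,\\ 2^{2k/(2s+1)},&k<0.\end{cases}$$
The square roots of these numbers are summable. Minkowski's inequality now gives the second part of (7), and (ii) follows.

The argument used only the independence, mean and variance of $Y_t'$, and (A1) for its shape. If the $\mu_i$ and $\sigma_i$ are known, we may therefore give each observation the weight $\theta_i/n_i$ and an artificial partner drawn from $\varphi_i$. This proves the upper bound in (i) for all $n_i\ge1$. ◇

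### 2.2 The lower bound

Say that stratum $i$ *covers* $\lambda=(h,x)$ if $h\le|Q_i|$ and $x\in Q_i$. For each such $h$, the intervals $J_\lambda$ of the covered indices partition $Q_i$.

The next lemma is a version of the method of Assouad (1983). For later use we allow *sequential designs*. These make a bounded number of draws, and may choose each stratum using earlier observations and independent randomization.

**Lemma 3:** *Let $0\le z_{i\lambda}\le(h/\sigma_i)^{s+1/2}$, with finitely many nonzero and with $z_{i\lambda}=0$ unless $i$ covers $\lambda$. Put $b_\lambda=\sum_i\theta_i\sigma_i^{-1/2}z_{i\lambda}$. Suppose that, for all shapes, the expected sample sizes $\bar n_i$ of a sequential design satisfy*
$$\sum_\lambda b_\lambda^2\sum_i\bar n_iz_{i\lambda}^2\le C_0\sum_\lambda b_\lambda^2. \tag{10}$$
*Then every estimator has risk at least $c\sum_\lambda b_\lambda^2$ for some shapes satisfying (A1) and (A2). Here $c$ also depends on $C_0$.*

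**Proof:** For signs $\omega_\lambda=\pm1$ and a small $\varepsilon>0$, let
$$g_i^\omega=\varphi_i+\varepsilon\sigma_i^{-1/2}\sum_\lambda\omega_\lambda z_{i\lambda}\psi_\lambda . \tag{11}$$
The vanishing moments preserve mass, mean and variance.

After standardization the perturbation is supported in $[-2,2]$. Its part of width $v=h/\sigma_i\le1$ is bounded by $C\varepsilon v^s$. The derivative of that part of order $r=\lfloor s\rfloor+1$ is bounded by $C\varepsilon v^{s-r}$. On an interval of radius $u$, approximate the parts with $v>u$ by Taylor polynomials of degree $\lfloor s\rfloor$, and the other parts by zero. The widths form a geometric sequence, so the error is at most
$$C\varepsilon\Big(u^r\sum_{v>u}v^{s-r}+\sum_{v\le u}v^s\Big)\le C\varepsilon u^s .$$
For small $\varepsilon$, therefore, (A1) and (A2) hold and $|g_i^\omega-\varphi_i|\le\varphi_i/2$.

Changing $\omega_\lambda$ moves the coefficient $\beta_\lambda$ by $2\varepsilon b_\lambda$. The $\chi^2$ divergence for one draw from stratum $i$ is at most $C\varepsilon^2z_{i\lambda}^2$, because $\varphi_i\ge c/\sigma_i$ on the support of the perturbation. By the chain rule, the Kullback–Leibler divergence for the whole sample is at most $C\varepsilon^2\sum_i\bar n_iz_{i\lambda}^2$.

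For two parameter values at distance $2a$, the average of the two mean squared errors is at least $a^2(1-\mathrm{TV})$, where TV is the total variation distance between the two laws. By the inequalities of Bessel, Pinsker and Jensen, the risk averaged over uniform signs is at least
$$\varepsilon^2\sum_\lambda b_\lambda^2\Big(1-C\varepsilon\Big(\sum_i\bar n_iz_{i\lambda}^2\Big)^{1/2}\Big),$$
where $\bar n_i$ is now also averaged over the signs. Apply the Cauchy–Schwarz inequality and (10), and take $\varepsilon$ small. ◇

**Proof of the lower bound in Proposition 1:** For each $i$ covering $\lambda$, place mass $n_i(h/\sigma_i)^{2s+1}$ at the point $\kappa_i=(\theta_i/n_i)\sigma_i^sh^{-s-1/2}$. Let $K^0_\lambda$ be the value of (5) for this measure, or zero if no stratum covers $\lambda$.

Let $\xi$ attain the supremum in (5), and put $z_{i\lambda}=\xi(\kappa_i)(h/\sigma_i)^{s+1/2}$ for the covering strata. Then $b_\lambda=K_\lambda^0$ and $\sum_in_iz_{i\lambda}^2\le1$. Applying Lemma 3 to arbitrary finite sets of indices shows that the minimax risk is at least $c\sum_\lambda(K^0_\lambda)^2$. It remains to compare this sum with $R$.

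Call a covering stratum *heavy* at $\lambda$ if $\kappa_i>K_\lambda^0$, and *light* otherwise. Lemma 1 says that
$$h^{s+1/2}\sum_{\text{heavy}}\theta_i\sigma_i^{-s-1}\le K_\lambda^0,\qquad\sum_{\text{light}}\frac{\theta_i^2}{n_i\sigma_i}\le(K^0_\lambda)^2. \tag{12}$$
Fix $h$. Let $S^c$ consist of the strata with $|Q_i|\ge h$ that are heavy at half or more of the indices of width $h$ which they cover. Let $E_i$ be the union of the corresponding intervals $J_\lambda$. Lemma 2 and (12) give
$$h^{2s}B(S^c)\le Ch^{2s}\Big\|\sum_{i\in S^c}\theta_i\sigma_i^{-s-1}1_{E_i}\Big\|^2\le C\sum_x(K_\lambda^0)^2 .$$
A stratum in $S$ with $|Q_i|\ge h$ is light at no fewer than $\sigma_i/(4h)$ indices. By (12), these strata contribute at most $4\sum_x(K_\lambda^0)^2$ to $V(S)/h$. Summing over $h$ and using (2), we obtain
$$R\le C\sum_\lambda(K_\lambda^0)^2+C\sum_i\frac{\theta_i^2}{n_i|Q_i|},$$
where the last term comes from the widths $h>|Q_i|$.

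To bound that term, associate with each cell $Q$ the index $\lambda$ that has width $|Q|$ and is centred at the left endpoint of $Q$. By (12), both the heavy and the light strata with $Q_i=Q$ contribute at most $C(K^0_\lambda)^2$. Different cells have different indices. Hence $R\le C\sum_\lambda(K^0_\lambda)^2$. ◇

### 2.3 Proportional sampling and the need for a second observation

Let $\Theta_Q=\sum_{i:Q_i=Q}\theta_i$ be the population share of the strata with cell $Q$. These strata have comparable means and variances. Sums over $Q$ run over the cells that occur. Given numbers $N_Q>0$, put
$$h_Q=|Q|N_Q^{-1/(2s+1)},\qquad R_Q=\frac{\Theta_Q^2}{N_Qh_Q}=\frac{\Theta_Q^2h_Q^{2s}}{|Q|^{2s+1}} .$$
These are the window width and the order of the risk when cell $Q$ is estimated on its own from $N_Q$ observations. Say that $Q$ has *class* $j$ if $2^j\le h_Q<2^{j+1}$.

**Lemma 4:** *Suppose that for some $\Gamma>0$ and $p\in\{2s+1,2s+2\}$,*
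$$R_Q/|Q|=\Gamma|Q|^{2s}h_Q^{-p}\quad\text{for all }Q. \tag{13}$$
*Then for every allocation and every $u>0$,*
$$R\le\frac1u\sum_i\frac{\theta_i^2}{n_ih_{Q_i}}+Cu^{2s}\sum_QR_Q .$$

**Proof:** In (1) take $S=\{i:uh_{Q_i}\le h\}$. The variance part integrates to the first term. The bias part equals
$$u^{2s}\int_0^\infty h^{2s}B(\{i:h_{Q_i}>h\})\,\frac{dh}h .$$
Let $U_j=\sum_{Q\text{ of class }j}(R_Q/|Q|)^{1/2}1_Q$. The cells containing a given point have distinct dyadic lengths. By (13), their terms in $U_j$ are comparable to distinct terms of a geometric sequence. Hence the largest cell dominates the sum, and $\|U_j\|^2\le C\sum_{Q\text{ of class }j}R_Q$.

For $2^l\le h<2^{l+1}$, Lemma 2 gives
$$h^sB(\{i:h_{Q_i}>h\})^{1/2}\le C\sum_{j\ge l}2^{(l-j)s}\|U_j\| .$$
Square, sum over $l$ and apply Young's convolution inequality. ◇

**Corollary 1:** *Let $n=\sum n_i$, and suppose that $C_1^{-1}\le n_i/(n\theta_i)\le C_1$ for all $i$. Then, with constants that also depend on $C_1$,*
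$$R\asymp\Lambda\,n^{-2s/(2s+1)},\qquad\text{where}\quad\Lambda=\sum_Q\frac{\Theta_Q^{2-\alpha}}{|Q|}.$$

**Proof:** Take $N_Q=n\Theta_Q$. Then $\sum R_Q=\Lambda n^{-\alpha}$, and (13) holds with $\Gamma=n^{-2}$ and $p=2s+2$. Lemma 4 with $u=1$ gives the upper bound.

For the lower bound, $V$ is additive over cells and $B$ is superadditive. In each cell, either $S$ or $S^c$ holds at least half of $\Theta_Q$. In the first case apply the Cauchy–Schwarz inequality to $V$. In the second, use $\varphi_i\ge c/|Q|$ on $Q$. This gives
$$F(h)\ge c\sum_QR_Q\min\{h_Q/h,\,(h/h_Q)^{2s}\},$$
and integration completes the proof. ◇

For $s=2$ the risk is thus of order $n^{-4/5}\sum_i\theta_i\Theta_{Q_i}^{1/5}/\sigma_i$. The next result shows that both the second observation and the labels are needed to attain it.

**Proposition 2:** *Let $\theta_i=1/M$, $n_i=m$ and $n=mM$. Let $\mathcal P$ be the class of populations satisfying (A1), (A2) and $\Lambda\le2$.*

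*(i) If $m\ge2$ and stratum labels are observed, the estimator (4) has risk at most $Cn^{-2s/(2s+1)}$ throughout $\mathcal P$.*

*(ii) Suppose that $m=1$, or that labels are withheld and $m\le n^{s/(3s+1)}$. Then for large $n$, every estimator has risk at least $cn^{-2s/(3s+1)}$ somewhere in $\mathcal P$. When labels are withheld, this holds even if all stratum means and variances are known.*

**Proof:** Part (i) follows from Proposition 1 and Corollary 1.

For (ii), let $N$ be a multiple of $m$ between $n^{s/(3s+1)}$ and twice that number. Let $H$ be the largest power of two not exceeding $c_0n^{(s+1)/(3s+1)}$, where $c_0\le1/2$ is a small constant. Then $NH=o(n)$ and $N^2H\le4c_0n$.

For each $l=0,\dots,H-1$, take a group of $N/m$ strata with mean $l/H$ and standard deviation $1/H$. Give them the density (11) with the single index $(1/H,l/H)$, with $z=1$ and with sign $\omega_l$. Let all other strata have the standard normal density $\varphi$. For large $n$ these supply $n_0\ge n/2$ observations. The population lies in $\mathcal P$, because
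$$\Lambda\le1+H^2(N/n)^{2-\alpha}\le1+4c_0^2\le2 .$$

Pool the $n_0$ standard normal observations with the $N$ observations of group $l$, in random order. Let $g$ be the density of that group. Since $g$ is at most $3/2$ times its normal part, $a=\int g^2/\varphi-1\le CH$.

Relative to an i.i.d. standard normal sample, the likelihood ratio of the pool has second moment $E(1+a)^{|S\cap S'|}$. Here $S$ and $S'$ are independent uniform $N$-subsets of the $n_0+N$ positions. Given $S$, this expectation is
$$\sum_{S''\subset S}a^{|S''|}\Pr(S''\subset S')\le\Big(1+\frac{aN}{n_0+N}\Big)^N\le e^{Cc_0}.$$
For small $c_0$, the law of the pool is therefore within $1/4$ of the normal sample in total variation, for either value of $\omega_l$. Merging in the other groups cannot increase the distance between these two laws. So changing $\omega_l$ moves the law of the unlabelled sample by at most $1/2$.

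The same change moves one coefficient of $f$ by $2\varepsilon(N/n)H^{1/2}$. As in Lemma 3, the average risk is at least
$$\tfrac12\varepsilon^2H^2N^2/n^2\ge cn^{-2s/(3s+1)}.$$
The means and variances were fixed throughout, so revealing them does not affect the bound.

If $m=1$ and labels are observed, assign the densities to the labels by a uniform random permutation. This changes neither $f$ nor $\Lambda$, and the labelled sample then has the law of the randomly ordered pool. The same bound follows. ◇

Part (ii) applies in particular to the weighted kernel estimator, with any window width computed from the pooled data and the true stratum means and variances.

### 2.4 Optimal allocation

Now let $n$ be a budget of observations. Put $\rho=1/(1+\alpha)=(2s+1)/(4s+1)$ and $q=2\rho\in(1,2)$, and define
$$x_i=\theta_i\,\Theta_{Q_i}^{\,q-1}\,|Q_i|^{-\rho},\qquad \Omega=\sum_ix_i=\sum_Q\Big(\frac{\Theta_Q^2}{|Q|}\Big)^\rho,\qquad R^*=\Omega^{1+\alpha}n^{-\alpha}.$$
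We show that allocation in proportion to $x_i$ is optimal up to a constant. For $s=2$ this means
$$n_i\ \propto\ \theta_i\,\Theta_{Q_i}^{1/9}\,\sigma_i^{-5/9}.$$

The $x_i$ are unknown, so we use two phases. First draw one pilot pair from each stratum. For a dyadic interval $I$, let $3I$ be the concentric half-open interval three times as long. Let $\hat p(I)$ be the total share of the strata whose pilot pair lies in $3I$. Put
$$\hat x_i=\theta_i\sum_{I:\ \text{pair }i\text{ lies in }3I}\hat p(I)^{q-1}|I|^{-\rho},\qquad\hat\Omega=\sum_i\hat x_i=\sum_I\hat p(I)^q|I|^{-\rho}.$$
These quantities are almost surely positive and finite. In the second phase draw
$$\hat n_i=2+\big\lfloor n\hat x_i/(2\hat\Omega)\big\rfloor$$
new observations from stratum $i$, and apply (4) to them. The two phases use at most $4M+n/2$ observations.

**Proposition 3:** *Let $n\ge8M$, and let the $\theta_i$, $\mu_i$ and $\sigma_i$ be arbitrary.*

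*(i) Every sequential design with at most $n$ draws, combined with any estimator, has risk at least $cR^*$ for some shapes satisfying (A1) and (A2). This holds even if the design and the estimator use the $\mu_i$ and $\sigma_i$.*

*(ii) The two-phase procedure uses at most $n$ draws and has risk at most $CR^*$ for all such shapes.*

**Proof:** Take $N_Q=n(\Theta_Q^2/|Q|)^\rho/\Omega$. Then $\sum N_Q=n$ and $R_Q=R^*N_Q/n$. Thus (13) holds with $\Gamma=R^*/n$ and $p=2s+1$.

*(i)* There are at most $M$ cells, so those with $N_Q\ge1$ account for at least half of $\sum R_Q=R^*$. Among these cells, keep in each class only those that are maximal under inclusion. By the geometric comparison in the proof of Lemma 4, the kept cells still have $\sum R_Q\ge cR^*$.

For a kept cell $Q$ of class $j$, we have $2^j\le h_Q\le|Q|$. For the strata with $Q_i=Q$ and the indices $\lambda=(2^j,x)$ with $x\in Q$, set
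$$z_{i\lambda}=(2^j/\sigma_i)^{s+1/2}\asymp N_Q^{-1/2}.$$
Set all other $z_{i\lambda}$ to zero. Kept cells of the same class are disjoint, so no index is used by two cells. Cell $Q$ uses a number of indices of order $|Q|/h_Q$, each with $b_\lambda^2\asymp\Theta_Q^2/(|Q|N_Q)$. Their total is of order $R_Q$. Hence $\sum b_\lambda^2\asymp R^*$, and
$$\sum_\lambda b_\lambda^2\sum_i\bar n_iz_{i\lambda}^2\le C\sum_Q\frac{R_Q}{N_Q}\sum_{i:Q_i=Q}\bar n_i\le CR^* .$$
Lemma 3 now gives (i).

*(ii)* Given the pilot, Proposition 1 bounds the risk by $C\hat R$, where $\hat R$ is (1) for the allocation $\hat n_i$. Put $n_i^*=nx_i/\Omega$, so that $\theta_i^2/(n_i^*h_{Q_i})=R^*n_i^*/n$. Since $\hat n_i\ge n\hat x_i/(2\hat\Omega)$,
$$\sum_i\frac{\theta_i^2}{\hat n_ih_{Q_i}}\le2R^*\,\frac{\hat\Omega W}{\Omega},\qquad\text{where}\quad W=\sum_i\frac{n_i^*}{n}\,\frac{x_i}{\hat x_i}.$$
Apply Lemma 4 with $u=(\hat\Omega W/\Omega)^{1/(2s+1)}$, and then Hölder's inequality:
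$$E\hat R\le CR^*E(\hat\Omega W/\Omega)^\alpha\le CR^*(E\hat\Omega/\Omega)^\alpha(EW^{2s})^{1-\alpha}.$$
It remains to show that $EW^{2s}\le C$ and $E\hat\Omega\le C\Omega$.

For $k\ge0$, let $I\supset Q_i$ be the dyadic interval of length $2^k|Q_i|$. By (A1), the pilot pair of any stratum with cell $Q_i$ fails to lie in $3I$ with probability at most $C2^{-k(s+1)}$. By Markov's inequality, $\Pr(\hat p(I)<\Theta_{Q_i}/2)$ obeys a bound of the same form. If pair $i$ lies in $3I$ and $\hat p(I)\ge\Theta_{Q_i}/2$, then $\hat x_i\ge2^{-1-k\rho}x_i$. Therefore
$$\Pr(x_i/\hat x_i>2^{1+k\rho})\le C2^{-k(s+1)}.$$
Since $\rho\max(1,2s)<s+1$, the ratios $x_i/\hat x_i$ have bounded moments of order $\max(1,2s)$. So does their weighted average $W$, and hence $EW^{2s}\le C$.

For $\hat\Omega$, write $\hat p(I)=\sum_Q\hat p_Q(I)$, where $\hat p_Q$ counts only strata with cell $Q$. For given $I$ and $Q$, let
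$$2^k=|I|/|Q|,\qquad z=\operatorname{dist}(I,Q)/\max(|I|,|Q|).$$
Both members of a pair must lie in $3I$, so (A1) gives
$$E\hat p_Q(I)^q\le\Theta_Q^{q-1}E\hat p_Q(I)\le C\Theta_Q^q\min(1,4^k)(1+z)^{-2s-2}.$$
Choose $0<\eta<1-\rho$ with $(1+\eta)(q-1)\le1$, and put
$$v_{IQ}=2^{-\eta|k|}\min(1,2^{-k})(1+z)^{-1-\eta}.$$
For fixed $I$, $k$ and $\lfloor z\rfloor$ there are at most $C\max(1,2^k)$ cells $Q$. Hence $\sum_Qv_{IQ}\le C$, and Hölder's inequality gives
$$\hat p(I)^q\le C\sum_Qv_{IQ}^{1-q}\,\hat p_Q(I)^q .$$
For fixed $Q$, $k$ and $\lfloor z\rfloor$ there are at most $C\max(1,2^{-k})$ intervals $I$. Using $q=2\rho$, we conclude that
$$E\hat\Omega\le C\sum_Q\Theta_Q^q|Q|^{-\rho}\sum_{k\in\mathbb Z}2^{-(1-\rho-\eta)|k|}\sum_{z=0}^\infty(1+z)^{-2s-1}\le C\Omega .\qquad◇$$

Under proportional sampling, the minimax risk exceeds the optimum by a factor of order $\Lambda/\Omega^{1+\alpha}$. This ratio is one when all strata share a cell, in agreement with Breunig's result for a single window width. It can also be very large. With equal shares, it tends to $M^\alpha$ as the variance of one stratum tends to zero. A concentrated stratum contributes a tall peak to $f$, and errors in the shape of that peak dominate the integrated squared error.

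## 3 Concluding Remarks

Under (A1) and (A2), stratum-specific smoothing requires neither large stratum samples nor outside knowledge of the stratum moments. Two observations per stratum give the same minimax error, up to a constant, as exact knowledge of every mean and variance. A data producer who wishes to preserve this accuracy need only release the weights and a pairing of records within strata, since the estimator (4) uses nothing else about the design.

The results have several limits. The order $s$ is taken as known, and each stratum must be smooth on the scale of its own standard deviation. Sampling is with replacement and without clustering. We have not optimized the constants or examined the estimator by simulation, and we do not claim that the exponent in Proposition 2(ii) is sharp. Adaptation to unknown $s$, and multivariate strata with arbitrary covariance matrices, remain to be studied.
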